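# Privacy From Sampling Alone: Trading Random Bits for Polynomially Many Records on Any Countable Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some anonymization methods are differentially private although they toss no coins, because their input is a secret random sample. In this article, we determine how far this principle reaches on finite and countably infinite domains. Consider any $(1,\delta)$-differentially private mechanism that uses $m$ records and at most $b$ random bits, with $\delta$ small compared to $1/m$. We show that a deterministic function of a random sample, of size polynomial in $m$, $b$ and $\ln(1/\delta)$, is differentially private and approximately reproduces the mechanism's behavior on $m$ random records. The function releases a list of answers, of which a random entry has nearly the right distribution. The bound does not depend on the domain, although the $b$ bits cannot in general be extracted from such a sample. We further show that the statistical tasks solvable by sampling alone are exactly the list replicable ones. In the realizable case, every class of Littlestone dimension $d$ can be learned in this way from $\mathrm{poly}(d)$ records. In contrast, large-margin classification needs a number of records that grows with the dimension, while a constant number suffices with coins. Our constructions are not computationally efficient.

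**Keywords:** Data privacy, differential privacy, random sampling, derandomization, classification.

## 1 Introduction

Data holders often possess only a sample of a population, and the uncertainty about who was sampled has long been regarded as a form of protection. Differential privacy is usually achieved differently, with secret coins tossed by the data holder.

The two views meet in a result of Li et al. [20]: sampling, followed by a fixed generalization and the suppression of rare records, is differentially private. Nothing is random except the sample. Bild, Kuhn and Prasser turned this result into the SafePub algorithm and showed that its output supports accurate classifiers [5]. To adapt the generalization to the data, however, SafePub returns to coins and runs the exponential mechanism. Among its open directions, that article lists the use of sampling that has already taken place during data acquisition.

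This leads to a general question: *what can be released with differential privacy if the sample is the only source of randomness?*

The obvious strategy is to extract random bits from the sample. On large domains this fails. Ramsey's theorem gives, for every extractor, populations on which the extractor sees nothing but the size of the sample [11]. Moreover, it is not enough to give up on those populations, because the decision to give up must itself be private.

### 1.1 Contributions and Outline

We answer the question for all countable domains, with bounds that do not depend on the domain.

First, we show that *coins can be exchanged for records at a polynomial rate* (Theorem 1). A private mechanism with $m$ records, $b$ random bits and $\delta\ll 1/m$ can be replaced by a deterministic function of a sample of size $\mathrm{poly}(m,b,\ln(1/\delta))$ that returns a list of answers. Lists cannot be avoided at this rate. The proof rests on a dichotomy. Either the sample contains enough extractable randomness, or the mechanism treats most records as interchangeable members of a few crowds. In the second case, an approximation of its entire output distribution can be published.

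Second, we characterize the statistical tasks that can be solved by sampling alone, with a single answer as output. They are exactly the list replicable tasks (Theorem 9).

Third, we apply these results to classification. Sampling alone learns every class of finite Littlestone dimension from polynomially many records in the realizable case (Theorem 10). For large-margin classifiers it is unboundedly weaker than general differential privacy (Theorem 11).

Section 2 provides background, and Section 3 states the main theorem. Section 4 presents a selection operator whose only noise is the sample size. Section 5 proves the dichotomy, and Section 6 combines these parts. Section 7 derives the consequences. Sections 8 to 10 cover related work, limitations and open problems.

## 2 Background and Preliminaries

### 2.1 Datasets and Sampling

Records come from a countable set $\Omega$, on which we fix a total order. A *dataset* is a finite multiset of records. We identify it with its sorted sequence, so that subsets are given by sets of positions. We write $S_I$ for the records at the positions in $I$, and $S+x$ for $S$ with the record $x$ added. A *half-sample* of $D$ retains each record independently with probability $1/2$.

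Answers come from a countable set $Y$ with a default element $y_0$. A *list* is a non-empty finite sequence of answers. Its *distribution* is that of a uniformly random entry. Distances between distributions are total variation distances.

### 2.2 Differential Privacy

We write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A mechanism is $(\epsilon,\delta)$-*differentially private* if its outputs on $D$ and $D+x$ are always related in this way.

**Definition 1.** A function $A$ is $(\epsilon,\delta)$-*private by sampling* if, for every dataset $D$ and every record $x$, a half-sample $S$ of $D$ satisfies $A(S)\approx_{\epsilon,\delta}A(S+x)$.

This implies that sampling followed by $A$ is $(\epsilon,\delta)$-differentially private, since the output on $D+x$ is a mixture of $A(S)$ and $A(S+x)$.

The same holds for any independent inclusion probabilities $\beta_i\le 1/2$, which need not be known. Indeed, we can first retain record $i$ with probability $2\beta_i$, condition on the result, and then draw a half-sample.

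### 2.3 Mechanisms With Bounded Randomness

**Definition 2.** An $(m,b,\delta)$-*mechanism* is a function $M(T;\sigma)\in Y$ of a dataset $T$ of size $m-1$ or $m$ and a seed $\sigma\in\{0,1\}^b$, which is $(1,\delta)$-differentially private on these datasets when $\sigma$ is uniform.

For $|S|\ge m$, let $\nu(S)$ be the distribution of $M$ on a uniformly random $m$-subset of $S$. If $S$ consists of independent draws from a distribution, then so does this subset. Reproducing $\nu(S)$ therefore preserves the statistical guarantees of $M$.

### 2.4 Limits of Randomness Extraction

The following observation goes back to Cohen and Shinkar [11]. Let $\Omega$ be infinite and let $A$ map datasets to $\{0,1\}^b$. Applying Ramsey's theorem to each subset size up to $N$ yields a dataset of $N$ distinct records on whose subsets $A$ depends only on the size. On a sample of this dataset, $A$ takes at most $N+1$ values.

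Hence even the mechanism that outputs its own seed cannot be approximated by a single deterministic answer unless $N$ is exponential in $b$. This is why Theorem 1 releases lists.

## 3 Overview of the Approach

**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\alpha\le1/20$, and let $M$ be an $(m,b,\delta)$-mechanism with $0<\delta\le\alpha/m$. There is a number $n_0$, bounded by a universal polynomial in $m$, $b$, $1/\alpha$, $1/\epsilon$ and $\ln(1/\delta)$, such that for every $n\ge n_0$ some deterministic function $A$ from datasets to lists has the following properties.*

1. *$A$ is $(\epsilon,11\delta)$-private by sampling.*
2. *If $n\le|D|\le2n$ and $S$ is a half-sample of $D$, then a random entry of $A(S)$ is distributed within distance $20\alpha$ of $\nu(D)$.*
3. *Every entry of $A(S)$ is $y_0$ or an output of $M$ on $m$ records of $S$.*

Privacy holds for datasets of all sizes and covers the entire list. The recipient can choose an entry, or average the entries if the loss is convex. By the third property, $A$ is truthful whenever $M$ is truthful and $y_0$ is the empty table.

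By the two-stage sampling of Section 2.2, the second property extends to any common rate $\beta\le1/2$ with $0.6n\le\beta|D|\le0.9n$, at an additional error of $e^{-\Omega(n)}$.

Conversely, a private function of a half-sample of $N$ records is a mechanism with $m=b=N$. Thus, up to polynomial factors, a small loss in accuracy and the use of lists, the number of records needed by sampling alone is the least possible value of $m+b$.

Figure 1 shows the design. The residue of $|S|$ acts as the hand of a clock whose dial is divided among the possible outputs.

```
Input: Sample S
1: phase ← (|S| mod q)/q
2: if phase < ω(S) then return K(S)
3: if |S| > s0, phase lies in the interval of z,
      and u_z(S) ≥ τ(|S|) then return z
4: return ⊥
```

**Fig. 1.** High-level design. Line 2 runs $M$, eventually with extracted coins. Line 3 releases a list that is supported by many subsets of the sample.

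## 4 Selection Operator

### 4.1 Definition

Fix an integer $a\ge1$ and numbers $0<\alpha\le1/20$ and $0<\rho,\epsilon,\delta\le1$. Put $q=\lceil100/(\alpha^2\rho^2\epsilon)\rceil$. For a population size $N$, define

$$\lambda=\ln\frac{4N^2}{\rho\delta},\qquad w=\lceil\sqrt{\lambda N}\rceil,\qquad \ell=\left\lceil\frac{128\,\lambda a^2(\ln N)^4}{\rho^2}\right\rceil .$$

Let $c>0$ be a sufficiently small absolute constant, and let $s_0\ge3$ be the least integer such that

$$q\ell w\le c\,\alpha\epsilon N\qquad\text{for all }N\ge s_0. \tag{1}$$

Then $s_0\ge a$, and $s_0$ is polynomially bounded in $a$, $1/\alpha$, $1/\rho$, $1/\epsilon$ and $\ln(1/\delta)$. The operator has three components.

- **An algorithm $B$**, randomized and not necessarily private, from datasets of size $a$ to an enumerated countable set $Z$. For $|S|\ge a$, let $u(S)$ be the distribution of $B$ on a random $a$-subset of $S$. Adding a record moves $u(S)$ by at most $a/(|S|+1)$. Replacing a record moves it by at most $a/|S|$.
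- **A function $\omega$** from datasets to $[\alpha,1-2\alpha]$ with $|\omega(S)-\omega(S+x)|\le a/(\alpha(|S|+1))$.
- **A smooth mechanism $K$.** By this we mean that $K(S)=\bot$ for $|S|\le s_0$, and that $K(S)\approx_{\eta,\eta\delta}K(S+x)$ with $\eta=(|S|+1)^{-1/2}$ for all $S$ and $x$.

We divide $[0,1)$ into consecutive half-open intervals, labeled $\star$, then $\bot$, and then the elements of $Z$ in order. Their lengths are

$$v_\star(S)=\omega(S),\qquad v_\bot(S)=\alpha,\qquad v_z(S)=(1-\alpha-\omega(S))\,u_z(S).$$

Adding a record moves each endpoint by at most $2a/(\alpha(|S|+1))$.

We call $z\in Z$ *open* at $S$ if $u_z(S)\ge\tau(|S|)$, where

$$\tau(s)=\rho+\frac{\rho}{\ln s}+\frac{s_0}{s}.$$

For $|S|\le s_0$ nothing is open, which agrees with this formula wherever it is defined.

Let $X(S)$ be the label of the interval containing the *phase* $(|S|\bmod q)/q$, replaced by $\bot$ if that label belongs to $Z$ and is not open. The operator $W$ returns $K(S)$ if $X(S)=\star$, and $X(S)$ otherwise.

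It is essential that $\tau$ never stops decreasing. An output that has just become possible at one sample size is then already frequent at slightly larger sizes, which are almost equally likely.

### 4.2 Privacy

**Theorem 2.** *For every $D$ and $x$, a half-sample $S$ of $D$ satisfies $W(S)\approx_{\epsilon,3\delta}W(S+x)$.*

*Proof.* Let $N=|D|$. If $N<s_0$, both outputs are $\bot$. We therefore assume $N\ge s_0$.

*Step 1: Two chains.* Order $D$ at random, let $S_s$ consist of the first $s$ records, and put $S'_s=S_{s-1}+x$. Let $\pi$ be the mass function of $\mathrm{Bin}(N,1/2)$. We obtain $S$ by choosing $S_s$ with probability $\pi(s)$. We obtain $S+x$ by choosing $S'_s$ with probability $\pi(s-1)$.

Put $R=q\ell$. Starting at $\lfloor N/2\rfloor-w$, cover the integers up to $\lceil N/2\rceil+w+1$ with consecutive *inner segments* of length $R$. Append two further segments and call the union the *window*. Each segment contains every phase exactly $\ell$ times.

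By (1) we have $R\le w$, and the window lies within $N/2\pm5w$ and within $[N/4+1,N]$. By Hoeffding's inequality, either chain has weight at most $2e^{-2\lambda}\le\min\{\alpha,\delta\}$ outside the inner segments.

Let $S^*$ be the set $S_s$ at the last index of the window, and put $\gamma=\alpha\epsilon/10$. For small $c$, two facts hold for every ordering.

**(F1)** Throughout the window and on both chains, every $u_z$ and every interval endpoint is within $1/q$ of its value at $S^*$.

Indeed, at most $10w+2$ additions and removals are involved, each contributing at most $8a/(\alpha N)$, and (1) applies.

**(F2)** Within any three consecutive segments, all weights $\pi(s)$ and $\pi(s-1)$ agree up to a factor $e^\gamma$. The outputs of $K$ on any two of the corresponding datasets are related by $\approx_{\gamma,\delta}$.

Indeed, both $|\ln(\pi(s)/\pi(s-1))|$ and $\eta$ are $O(w/N)$ in the window, and only $O(R)$ steps are involved.

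*Step 2: Open outputs stay open.* Let $Z^*=\{z:u_z(S^*)\ge\rho/2\}$, so that $|Z^*|\le2/\rho$. By (F1), no other element of $Z$ is open anywhere in the window.

Given $S^*$, the sequence $u_z(S_s)$ is a martingale as $s$ decreases, because each step deletes a uniformly random record. Its increments are at most $4a/N$. By Azuma's inequality and a union bound, with probability at least $1-\delta$ the ordering satisfies

$$|u_z(S_s)-u_z(S_t)|\le\frac{4a}{N}\sqrt{2\lambda(t-s)}$$

for all $z\in Z^*$ and all $s<t$ in the window. Fix such an ordering. For $t-s\ge\ell$, the choice of $\ell$ gives

$$\frac{4a}{N}\sqrt{2\lambda(t-s)}+\frac{8a}{N}\;\le\;\frac{\rho\,(t-s)}{N(\ln N)^2}\;\le\;\tau(s)-\tau(t).$$

Also, $|u_z(S_s)-u_z(S'_s)|\le4a/N$. Hence, if $z$ is open at index $s$ on either chain, it is open on both chains at all indices $t\ge s+\ell$ of the window. In particular, the chains disagree on whether $z$ is open at no more than $\ell$ indices of the window.

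*Step 3: Counting.* Let $c_j(y)$ and $c'_j(y)$ count the indices of segment $j$ with $X(S_s)=y$ and $X(S'_s)=y$, respectively.

If $X(S_s)\ne X(S'_s)$, then one of these labels is some $y\in Z^*\cup\{\star\}$. Either the chains disagree on whether $y$ is open, or the phase is within $1/q$ of an endpoint of the interval of $y$ at $S^*$. The latter holds for at most six phases. So a segment contains at most $(2/\rho+1)\cdot7\ell\le21\ell/\rho$ disagreements.

Now let $j$ be an inner segment, and let $y$ be any label with $c'_j(y)>0$. If $y\in Z$, it is open throughout segment $j+2$. In all cases, the interval of $y$ has length at least $\alpha\rho$ throughout that segment. By (F1), these intervals have at least $\alpha\rho q-5$ phases in common, so $c_{j+2}(y)\ge\alpha\rho q\ell/2$. Since $42/(\alpha\rho^2q)\le\epsilon/2$, every label satisfies

$$c'_j(y)\le c_j(y)+\tfrac{\epsilon}{2}\,c_{j+2}(y). \tag{2}$$

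*Step 4: Summation.* Fix an event $E$. Put $\Phi(S,\star)=\Pr[K(S)\in E]$, and $\Phi(S,y)=\mathbf 1[y\in E]$ for the other labels. Let $\mu_j(y)$ be the minimum of $\pi(t)\Phi(S_t,y)$ over segments $j$, $j+1$ and $j+2$. For $s$ in segment $j$, (F2) gives

$$\pi(s-1)\,\Phi(S'_s,y)\le e^{2\gamma}\mu_j(y)+\delta\,\pi(s-1).$$

Summing over the inner segments and applying (2), we obtain for the fixed ordering

$$\begin{aligned}\Pr[W(S+x)\in E]&\le2\delta+e^{2\gamma}\sum_{j,y}\Big(c_j(y)+\tfrac\epsilon2c_{j+2}(y)\Big)\mu_j(y)\\&\le2\delta+e^{2\gamma}\Big(1+\tfrac\epsilon2\Big)\Pr[W(S)\in E].\end{aligned}$$

The factor is at most $e^\epsilon$, and the excluded orderings add $\delta$. Steps 3 and 4 remain valid with the chains exchanged. □

### 4.3 Accuracy

**Theorem 3.** *Let $N=|D|\ge4s_0/\rho$. A half-sample $S$ can be coupled with a uniformly random subset $S^*$ of $D$, of a fixed size between $N/2$ and $N$, so that the following holds given $S^*$. For $y=\star$, and for every $y\in Z$ with $u_y(S^*)\ge4\rho$,*

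$$\Pr\big[X(S)=y,\ S\subseteq S^*,\ |S^*\setminus S|\le10w\big]\ge(1-3\alpha)\,v_y(S^*).$$

*Proof.* We use the construction of Step 1 and fix any ordering. In the window we have $\tau\le3\rho$, so by (F1) every such $y\in Z$ is open throughout.

Put $v=v_y(S^*)\ge\alpha\rho$. By (F1), at least $qv-3\ge(1-\alpha)qv$ phases always select $y$. By (F2), they carry at least a fraction $e^{-\gamma}(1-\alpha)v$ of the weight of each inner segment. The inner segments have total weight at least $1-\alpha$. □

## 5 Crowds and Entropy

We now fix $M$, $\alpha$ and $n$ as in Theorem 1. With a sufficiently large absolute constant $C$, put

$$k=\lceil C(m\ln n+b+\ln(1/\delta))\rceil,\qquad r=(m+1)(4mk+1),$$

$$J=\lceil r/\alpha\rceil,\qquad G=\lceil mr/\alpha\rceil,\qquad a=2G^2J^2\lceil\ln(2r/\alpha)\rceil,\qquad\rho=\alpha/J.$$

### 5.1 Colors and Runs

The mechanism may have infinitely many outputs. We describe its behavior with finitely many colors, which only record how an output can be reproduced without a given record.

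**Definition 3.** Let $T=(t_1,\dots,t_m)$ be a sorted dataset. Its *color* $\chi(T)$ is the table that assigns to each pair $(\sigma,i)$ the least seed $\sigma'$ with

$$M(T;\sigma)=M(T-t_i;\sigma'),$$

or a blank if there is no such seed. We put $\tilde M(T;\sigma)=M(T;\sigma)$ if none of the $m$ entries for $\sigma$ is blank, and $\tilde M(T;\sigma)=y_0$ otherwise.

There are at most $(2^b+1)^{m2^b}$ colors. By differential privacy, $M(T)$ falls outside the support of $M(T-t_i)$ with probability at most $\delta$. Hence $M$ and $\tilde M$ differ on at most a fraction $m\delta\le\alpha$ of the seeds.

**Definition 4.** Adjacent positions $j,j+1$ of a dataset $S$ are *twins* if $\chi(S_{I\cup\{j\}})=\chi(S_{I\cup\{j+1\}})$ for every set $I$ of $m-1$ other positions. A *run* is a maximal interval of positions in which all adjacent pairs are twins. The *profile* of a subset lists how many of its positions lie in each run.

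**Lemma 4.** *Two $m$-subsets of $S$ with the same profile have the same color and the same function $\tilde M(\,\cdot\,;\sigma)$ for every $\sigma$.*

*Proof.* Such subsets are connected by moves that shift one position to an adjacent, unoccupied twin. Consider one move from $T$ to $T'$. It preserves the color by definition.

The moved record has the same rank $i$ in both sets, and $T-t_i=T'-t'_i$. If $\sigma$ has a blank entry, both values of $\tilde M$ are $y_0$. Otherwise both equal $M(T-t_i;\sigma')$, where $\sigma'$ is the common entry at $(\sigma,i)$. □

In particular, removing records cannot increase the number of runs. Let $\operatorname{dist}(S)$ be the least number of records whose removal leaves at most $r$ runs. Then

$$\operatorname{dist}(S)\le\operatorname{dist}(S+x)\le\operatorname{dist}(S)+1.$$

The *pattern* of $S$ consists of $|S|$ and the map $I\mapsto\chi(S_I)$ on $m$-sets of positions. It determines the patterns of all subsets of $S$, and hence $\operatorname{dist}(S)$.

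### 5.2 Datasets With Few Runs

Let $Z$ be the set of lists. On a dataset $U$ of size $a$, the algorithm $B$ draws $\theta\in\{1,\dots,J\}$ uniformly. It forms the systematic sample $V$ of the records with ranks $a\,t_{g,\theta}$, where

$$t_{g,\theta}=\frac{(g-1)J+\theta}{GJ},\qquad g=1,\dots,G.$$

It returns the list of all values $\tilde M(V_I;\sigma)$ with $|I|=m$, in a fixed order of the pairs $(I,\sigma)$.

**Lemma 5.** *Let $|S|\ge2a$ and $\operatorname{dist}(S)\le\alpha|S|/a$. Then $u(S)$ gives mass at least $1-3\alpha$ to a set of at most $J$ lists, each with a distribution within $4\alpha$ of $\nu(S)$.*

*Proof.* Remove $\operatorname{dist}(S)$ records to obtain a dataset $S^-$ with at most $r$ runs. A random $a$-subset $U$ of $S$ lies in $S^-$ with probability at least $1-\alpha$, and it is then uniform among the $a$-subsets of $S^-$.

Let $p_i$ and $\hat p_i$ be the fractions of $S^-$ and $U$ that lie in the first $i$ runs of $S^-$. By Hoeffding's inequality for sampling without replacement, $|\hat p_i-p_i|<1/(2GJ)$ holds for all $i$, except with probability $2r\,e^{-a/(2G^2J^2)}\le\alpha$.

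Call $\theta$ bad if some $t_{g,\theta}$ is closer than $1/(2GJ)$ to some $p_i\in(0,1)$. At most $r\le\alpha J$ values are bad.

Outside these three exceptional events, the $g$-th record of $V$ lies in run $i$ exactly when $p_{i-1}<t_{g,\theta}\le p_i$. By Lemma 4, the returned list then depends only on $\theta$. This gives the set of at most $J$ lists.

For such a list, each run has the same share in $V$ as in $S^-$, up to $1/G$. By comparison with sampling with replacement, the profiles of random $m$-subsets of $V$ and of $S^-$ are at distance at most

$$\frac{m^2}{2G}+\frac{mr}{2G}+\frac{m^2}{2|S^-|}\le2\alpha.$$

By Lemma 4, the same bound holds for the outputs of $\tilde M$. Replacing $\tilde M$ by $M$ and $S^-$ by $S$ costs at most $\alpha$ each. □

### 5.3 Datasets With Many Runs

Take a dataset with $k$ disjoint pairs of adjacent positions, and delete one position from each pair. If the $2^k$ resulting datasets have pairwise distinct patterns, we call them a *cube*.

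**Lemma 6.** *Let $S$ be a half-sample of any dataset, possibly with a fixed record $x$ added. The distribution of $S$ is a mixture in which, apart from total weight $\delta$, each component is either uniform on a cube or supported on datasets with $\operatorname{dist}\le r$.*

*Proof.* Put $p=1/(2m)$. Form $S^+$ by retaining each record with probability $1/(2(1-p))$ and adding $x$ if it is present. We obtain $S$ by deleting each record of $S^+$ other than the added one independently with probability $p$.

Condition on $S^+$. If $\operatorname{dist}(S^+)\le r$, then $\operatorname{dist}(S)\le r$. So assume $\operatorname{dist}(S^+)>r$.

A *witness* is a pair of adjacent positions of $S^+$, together with $m-1$ other positions showing that the pair are not twins. We choose disjoint witnesses greedily. Suppose the set $F$ of used positions has $|F|<r$. Then $S^+\setminus F$ has more than $r$ runs, and hence at least $r$ adjacent pairs that are not twins. At most $|F|$ of these pairs are separated in $S^+$, so another witness exists. This yields $4mk+1$ disjoint witnesses, at least $4mk$ of which avoid the added record.

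Call one of these witnesses *active* if exactly one position of its pair survives and its other $m-1$ positions all survive. These events are independent and have probability $2p(1-p)^m\ge1/(2m)$. By the Chernoff bound, at least $k$ witnesses are active, except with probability $e^{-k/4}\le\delta$.

Condition on the set of active witnesses, and on everything except the choice of survivor in the first $k$ active pairs. These choices are independent fair bits. They do not affect any ranks, because each pair is adjacent. Each bit can therefore be read from the color at a fixed set of positions, namely the surviving positions of its witness. Hence the $2^k$ patterns are distinct. □

## 6 Release Mechanism

### 6.1 An Intermediate Mechanism With Coins

We apply Section 4 with the algorithm $B$ above and with

$$\omega(S)=\min\Big\{1-2\alpha,\ \max\Big\{\alpha,\ \frac{a\operatorname{dist}(S)}{\alpha|S|}\Big\}\Big\},\qquad\omega(\emptyset)=\alpha.$$

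This function is admissible, because adding a record changes $\operatorname{dist}(S)/|S|$ by at most $1/(|S|+1)$.

Put $h=\lceil n^{3/4}\rceil$ and $\eta_0=1/(4\sqrt n)$. With $w$ evaluated at $N=2n$, we require

$$n\ge\frac{4s_0}{\rho},\qquad h\ge\max\Big\{r,\,s_0,\,\frac{8m}{\eta_0}\Big\},\qquad e^{-\eta_0h}\le\eta_0\delta,\qquad3h+10w<\frac{\alpha^2n}{2a}. \tag{3}$$

The numbers $r$, $a$, $1/\rho$, $s_0$ and $w/\sqrt n$ are polynomially bounded in $m$, $b$, $1/\alpha$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln n$. Hence (3) holds for all $n$ above a polynomial bound $n_0$, as required.

Let $\xi\in\{h,\dots,3h\}$ be random, with probabilities proportional to $e^{-\eta_0|\xi-2h|}$. The mechanism $K$ returns a draw from $\nu(S)$ if

$$\xi<\min\{\operatorname{dist}(S),\,3n-|S|\}, \tag{4}$$

and $\bot$ otherwise. In the final output, we read a single answer as a list of length one, and $\bot$ as the list $(y_0)$.

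**Lemma 7.** *The mechanism $K$ is smooth. Moreover, if $n\le|D|\le2n$ and $S$ is a half-sample of $D$, then a random entry of $W(S)$ is distributed within $16\alpha$ of $\nu(D)$.*

*Proof.* For $|S|\le s_0$ the test (4) fails, since $h\ge s_0$. When comparing $S$ and $S+x$, we may assume $h\le|S|<3n$, because otherwise both outputs are $\bot$.

The right side of (4) changes by at most one, and each extreme value of $\xi$ has probability at most $e^{-\eta_0h}$. So the test results are related by $\approx_{\eta_0,\eta_0\delta}$.

Next, put $p=m/(|S|+1)\le\eta_0/8$. Then $\nu(S+x)=(1-p)\nu(S)+pQ$, where $Q$ is the output distribution given that $x$ is chosen. Two applications of differential privacy give $Q(E)\le e^2\nu(S)(E)+4\delta$. Hence $\nu(S)\approx_{8p,4p\delta}\nu(S+x)$. Composition yields the parameters $(2\eta_0,2\eta_0\delta)$, and $2\eta_0\le(|S|+1)^{-1/2}$. Thus $K$ is smooth.

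For accuracy, condition on the set $S^*$ of Theorem 3 and write $\omega^*=\omega(S^*)$.

- If $\omega^*>\alpha$, then $\operatorname{dist}(S^*)>\alpha^2n/(2a)>3h+10w$. On the event of Theorem 3 for $y=\star$, the test (4) therefore always succeeds. The output then has distribution $\nu(S)$, which is within $10wm/|S^*|\le\alpha$ of $\nu(S^*)$. This event has probability at least $(1-3\alpha)\omega^*$.
- If $\omega^*<1-2\alpha$, then Lemma 5 applies to $S^*$. Those of its lists with mass below $4\rho$ have total mass at most $4\rho J=4\alpha$. So a list within $4\alpha$ of $\nu(S^*)$ is selected with probability at least $(1-3\alpha)(1-7\alpha)(1-\alpha-\omega^*)$.

At least one case applies. If a case does not apply, its weight, $\omega^*$ or $1-\alpha-\omega^*$ respectively, equals $\alpha$. The favorable events are disjoint and therefore have total probability at least $(1-3\alpha)(1-7\alpha)(1-2\alpha)\ge1-12\alpha$.

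A random entry is thus within $16\alpha$ of $\nu(S^*)$. Averaging over $S^*$ completes the proof, since $\mathbb E\,\nu(S^*)=\nu(D)$. □

### 6.2 Removing the Coins

*Proof of Theorem 1.* The only coins of $W$ are those of $K$. They produce an *instruction*, which is either $\bot$ or a pair $(I,\sigma)$ meaning "return $M(S_I;\sigma)$". Both the distribution of the instruction and the event $X(S)=\star$ are determined by the pattern of $S$.

For each of the finitely many patterns of size at most $3n$, draw one instruction independently and store it in a table. Larger patterns have the instruction $\bot$. Let $A$ be $W$ with the instruction read from this table. We show that one table works for all cubes.

Consider a cube of datasets of size at most $3n$. Its *shape* consists of the pattern of the dataset from which it arises, which has at most $6n$ records, and the positions of the $k$ pairs. The number $\Sigma$ of shapes satisfies

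$$\ln\Sigma\le12n+(6n)^m\,m\,2^b(b+1).$$

For a member of the cube with $X=\star$, define its *trace* as its instruction together with the choice of survivor in those pairs that the instruction reads. Within the cube, the trace determines the output. There are at most $\Gamma=1+(3n)^m2^{b+m}$ traces.

The members of the cube have distinct patterns. Hence the number of members with a given trace is a sum of at most $2^k$ independent indicators. This number depends only on the table and the shape. By Hoeffding's inequality, it deviates from its mean by more than $2^k\delta/\Gamma$ with probability at most

$$2\exp(-2^{k+1}\delta^2/\Gamma^2).$$

For large $C$ this is less than $1/(\Sigma\Gamma)$. So there is a table for which no such deviation occurs, and we fix it.

Members with $X\ne\star$ have the same output under $A$ and $W$. Therefore the output distributions of $A$ and $W$ are within $\delta$ on every cube. They coincide on datasets with $\operatorname{dist}\le r$, and on datasets with more than $3n$ records. By Lemma 6, they are within $2\delta$ on every half-sample, with or without an added record.

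Theorem 2 now gives privacy with additive term $3\delta+2(1+e^\epsilon)\delta\le11\delta$. Lemma 7 gives distance at most $16\alpha+2\delta\le20\alpha$. Finally, a list released in line 3 of Figure 1 has positive mass under $u(S)$, so it is an output of $B$ on a subset of $S$. Together with the form of the instructions, this gives the third property. □

## 7 Analytical Evaluation

### 7.1 Tasks Solvable by Sampling Alone

A *task* consists of a family $\mathcal P$ of distributions on $\Omega$ and a function $\operatorname{loss}:\mathcal P\times Y\to[0,1]$. The *risk* of a procedure is the supremum over $P\in\mathcal P$ of its expected loss on independent draws from $P$. In this subsection all procedures return a single answer.

**Lemma 8.** *Let $M$ be an $(m,b,\delta)$-mechanism, let $p$ be its output distribution on $m$ independent draws from $P$, and put $L=2^b15^m$. Then the answers $y$ with $p(y)<1/L$ have total mass at most $8m\delta$.*

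*Proof.* Let $p_i$ be the output distribution given the first $i$ draws. Replacing the $i$-th draw shows that $p_i(E)\le e^2p_{i-1}(E)+4\delta$ for every $E$. For $E=\{y:p_i(y)>15p_{i-1}(y)\}$, this gives $p_i(E)\le8\delta$.

So, except with probability $8m\delta$, the output $y$ satisfies $p_m(y)\le15^mp(y)$. It always satisfies $p_m(y)\ge2^{-b}$. □

**Theorem 9.** *For every task with countable $\Omega$ and $Y$, and every $\mu\ge0$, the following are equivalent.*

1. *(Sampling alone.) For every $\alpha>0$ there are $N$ and a deterministic function $A$ such that half-sampling followed by $A$ is $(1,\alpha/N)$-differentially private and has risk at most $\mu+\alpha$ on $N$ records.*
2. *(Bounded randomness.) For every $\alpha>0$ there are $m$, $b$ and an $(m,b,\alpha/m)$-mechanism with risk at most $\mu+\alpha$ on $m$ records.*
3. *(List replicability.) For every $\alpha>0$ there are $a$, $L$ and an algorithm on $a$ records with risk at most $\mu+\alpha$ such that, for every $P\in\mathcal P$, some set of at most $L$ answers contains its output with probability at least $1-\alpha$.*

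*Proof.* The first statement implies the second with $m=b=N$. The second implies the third by Lemma 8, after rescaling $\alpha$.

Assume the third statement, with $\alpha\le1/20$, and let $B$ be its algorithm. Apply Section 4 with $Z=Y$, $\epsilon=1$, $\rho=\alpha/L$, $\omega\equiv\alpha$ and $K\equiv\bot$, reading $\bot$ as $y_0$. Then $W$ is deterministic and $(1,3\delta)$-private by sampling. The size $N=\lceil4s_0/\rho\rceil$ is polynomially bounded in $\ln(1/\delta)$, so $3\delta\le\alpha/N$ holds for small $\delta$.

Fix $P$, and let $p$ be the output distribution of $B$. In Theorem 3 we have $\mathbb E\,u(S^*)=p$. Consequently,

$$\Pr[W(S)=y]\ge(1-5\alpha)\,p(y)-4\rho\qquad\text{for every }y.$$

Summing over the $L$ answers shows that $W(S)$ is within $10\alpha$ of $p$. The risk is thus at most $\mu+11\alpha$, and we rescale $\alpha$. □

### 7.2 Statistical Classification

Here records are examples with binary labels. A distribution is *realizable* if some member of the given class has error zero on it. A class is learnable with approximate differential privacy exactly when its Littlestone dimension is finite [1].

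**Theorem 10.** *Let a class on a countable domain have Littlestone dimension $d$, and let $0<\alpha,\epsilon,\delta<1$. There is a deterministic learner that is $(\epsilon,\delta)$-private by sampling and has the following guarantee. From a half-sample of $\mathrm{poly}(d,1/\alpha,1/\epsilon,\ln(1/\delta))$ independent draws from any realizable distribution, it returns a single classifier, not necessarily in the class, with expected error at most $\alpha$.*

The proof is given in Appendix A. It needs Theorem 1, because it starts from a learner with exponentially many candidate answers, for which the selection operator alone would only give an exponential bound.

### 7.3 Classification With a Margin

Let $\mathcal N_d$ be a finite set of unit vectors in $\mathbb R^d$ such that every unit vector is within distance $1/2$ of one of them. Consider the distributions on $\mathcal N_d\times\{\pm1\}$ for which some unit vector $v$ satisfies $y\langle v,x\rangle\ge1/2$ on all examples $(x,y)$ in the support. The loss is the classification error.

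**Theorem 11.** *For this task, a $(1,0)$-differentially private learner achieves risk at most $1/4$ with a number of records independent of $d$. If half-sampling followed by a deterministic function is $(1,1/(32N))$-differentially private and achieves risk at most $1/4$ on $N$ records, then $N\ge\log_{30}(d/4)$.*

The proof is given in Appendix B. It also applies to lists of classifiers scored by their average error. Hence the dependence on $b$ in Theorem 1 cannot be removed.

## 8 Related Work

Privacy from sampling and suppression was established by Li et al. [20], made practical in SafePub [5], and developed for histograms by Bharadwaj and Cormode [3]. Gehrke et al. showed that crowd-blending mechanisms become private after sampling [13]. Noiseless privacy [4] relies on randomness in the data itself. These works give sufficient conditions or treat particular statistics. Theorems 1 and 9 concern arbitrary mechanisms with bounded randomness and arbitrary tasks.

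Canonne et al. initiated the study of the number of random bits needed for differential privacy [7], with later improvements for linear queries [16, 17]. Hopkins and Moran related this number to global stability [18], which is closely tied to list replicability [9, 12]. The equivalence of the second and third statements of Theorem 9 is in essence theirs. The new part is that both are equivalent to privacy without any internal coins.

Several of our tools have precedents. Releasing frequent outputs of a stable algorithm is the method of [1], where fresh noise protects the threshold. Random shifts are standard in replicable algorithms [19]. Runs are analogous to the homogeneous blocks used to count ordered graphs [2]. The random table follows the usual existence argument for deterministic extractors [22]. To our knowledge, the selection operator and the coloring in Definition 3 are new.

Private large-margin learning without dependence on the dimension is known [21]. Blondal et al. showed that the list replicability number of this task grows linearly with the dimension [6], building on the local Borsuk–Ulam theorem [8]. Appendix B adapts this obstruction to our setting.

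## 9 Summary and Discussion

Sampling alone has exactly the power of list replicable algorithms. When lists may be released, it also matches every private mechanism with bounded randomness and small $\delta$, at a cost polynomial in its records and bits. The proof gives hiding in a crowd a general role: whenever our extraction step finds too little randomness, most records form a few crowds whose members the mechanism essentially cannot tell apart.

The results concern sample size only. The polynomials have large degree, the operator enumerates subsets of the sample, and the table is obtained by the probabilistic method. The guarantees require that inclusion in the sample is independent and secret. They cover one release, so several analyses of the same sample must be treated as one mechanism.

## 10 Future Work

It remains open whether the polynomial in Theorem 1 can be made nearly linear in $m+b$, and which mechanisms admit an efficient construction. Samples of fixed size require a different idea, because our operator uses the size as its noise. For interactive analyses, lower bounds on mechanisms with few private bits [10] indicate further limits.

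## A Proof of Theorem 10

We use the following result of Ghazi et al. [14], formulated as list global stability in [15].

*For a class of Littlestone dimension $d\ge1$ there is $\kappa=\Omega(1/d)$ with the following property. For all $\alpha,\zeta\in(0,1)$, some algorithm maps $m_0$ examples to a set of at most $L$ classifiers, where $m_0$ and $\ln L$ are polynomially bounded in $d$, $1/\alpha$ and $\ln(1/\zeta)$. For every realizable $P$, some fixed classifier $f_P$ belongs to the set with probability at least $\kappa$. With probability at least $1-\zeta$, all members of the set have error at most $\alpha$.*

*Proof of Theorem 10.* We may assume $d\ge1$ and $\alpha\le1/20$. We carry out the sparse selection step of [14] while counting random bits.

Put $\zeta=\alpha\kappa^2/16$. For a dataset $U$ of size $m_0$, let $H(U)$ contain the classifiers that the algorithm includes with probability at least $\kappa/2$, over its coins and a random ordering of $U$. Then $|H(U)|\le2L/\kappa$, and only countably many classifiers occur in total. For random $U$, the set $H(U)$ contains $f_P$ with probability at least $\kappa/2$. It contains a classifier of error above $\alpha$ with probability at most $2\zeta/\kappa$.

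For a dataset $T$ of size $m-1$ or $m$, let the score of $f$ be the fraction of $m_0$-subsets $U$ of $T$ with $f\in H(U)$. The sensitivity is at most $m_0/m$, and at most $Q=2m^{m_0}L/\kappa$ classifiers have a positive score. Add a dummy candidate with score $\kappa/8$. Choose among these candidates with weights $\exp(m\cdot\text{score}/(4m_0))$.

Given $\delta'\le\alpha$, take $m$ of polynomial size such that

$$e\,(Q+1)\,e^{-m\kappa/(32m_0)}\le\delta'\qquad\text{and}\qquad e^{-m\kappa^2/(8m_0^2)}\le\alpha.$$

Adding a record changes existing weights by a factor of at most $e^{1/4}$. Each new candidate has weight at most $e^{1/4}$, so together they weigh at most $\delta'$ times as much as the dummy. The choice is therefore $(1,\delta')$-differentially private.

Now round its probabilities to multiples of $2^{-b}$, where $b=\lceil\log_2((Q+1)/\delta')\rceil$. This moves each distribution by at most $\delta'$ and yields an $(m,b,5\delta')$-mechanism with polynomial $b$. The dummy is reported as a default classifier.

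By McDiarmid's inequality, $f_P$ has score at least $\kappa/4$, except with probability $\alpha$. By Markov's inequality, all classifiers of error above $\alpha$ have score at most $\kappa/8$, except with probability $16\zeta/\kappa^2=\alpha$. When both events hold, such a classifier or the dummy is chosen with probability at most $2\delta'$. The expected error is thus $O(\alpha)$.

Since $m$ is polynomial in $\ln(1/\delta')$, we can ensure $55\delta'\le\delta$ and $5\delta'\le\alpha/m$ at polynomial cost. Apply Theorem 1 and return the majority vote of the list. Wherever the vote errs, at least half of the entries err. Its expected error is therefore still $O(\alpha)$, and we rescale $\alpha$. □

## B Proof of Theorem 11

*Proof.* For the upper bound, let $g$ be a standard Gaussian vector. The event $\langle g,v\rangle\ge5$ has a positive probability that is independent of $d$. Given this event, the classifier $\operatorname{sign}\langle g,\cdot\rangle$ errs on each example of the support with probability below $0.01$. By Markov's inequality, a constant number of independent vectors includes one of error at most $0.05$ with probability at least $0.95$.

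On a constant number of records, the exponential mechanism then selects one of error at most $0.1$ with probability at least $0.95$. The risk is at most $0.2$.

For the lower bound, define $P_v$ for each unit vector $v$ by giving the example $(x,\operatorname{sign}\langle v,x\rangle)$ a mass proportional to $(|\langle v,x\rangle|-1/2)_+$. The choice of $\mathcal N_d$ makes the normalizing constant positive, so $P_v$ is continuous in $v$. Negating $v$ flips all labels. Hence every classifier $f$ satisfies

$$\operatorname{err}_v(f)+\operatorname{err}_{-v}(f)=1.$$

The learner is an $(N,N,1/(32N))$-mechanism. It has finitely many possible outputs, because the domain is finite. Let $p_v$ be its output distribution under $P_v$, and put $L=30^N$.

By Lemma 8, outputs with $p_v(f)<1/L$ have mass at most $1/4$. By Markov's inequality, outputs with error at least $1/2$ have mass at most $1/2$. Hence, for every $v$, at least one of the continuous functions

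$$\varphi_f(v)=\Big(p_v(f)-\frac1{2L}\Big)_+\Big(\frac12-\operatorname{err}_v(f)\Big)_+$$

is positive. Fewer than $2L$ of them are positive at any point, and none is positive at both $v$ and $-v$.

Choose vectors $e_f\in\mathbb R^{4L}$ such that any $4L$ or fewer of them are linearly independent, and put $F(v)=\sum_f\varphi_f(v)\,e_f$. Then $F$ is continuous and $F(v)\ne F(-v)$ for every $v$. By the Borsuk–Ulam theorem, $4L\ge d$, which gives $N\ge\log_{30}(d/4)$. □
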